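# The Planted Random Energy Model Is Extremal for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corinzia, Penna, Mondada and Buhmann bound the error probability of planted hypergraph models by extracting independent solutions, which form a planted Random Energy Model (P-REM). We show that independence is not needed. In any homogeneous planted model with Gaussian weights, $M$ solutions within a given distance of the planted one force asymptotically at least the error of the corresponding P-REM, however they are correlated. This holds in the critical window, for the exponents on both sides of the threshold, and with the exact prefactor at high signal to noise ratio. We also give a sharp condition, in terms of distances alone, under which the error probability is asymptotic to the union bound. Finally, we determine the best error exponent compatible with a whole distance profile. A planted generalized REM attains it.

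## I. Introduction

### A. Motivation and main contributions

In a planted optimization problem the edges of one hidden solution receive a bias, and all edge weights are observed in noise. The simplest example is the P-REM of [1], in which one biased state competes with $M$ independent unbiased states. In terms of the signal to noise ratio (SNR) $\gamma$, recovery fails for $\gamma<1$. The error probability is $M^{-(\gamma-1)^2+o(1)}$ for $1<\gamma<2$ and $M^{-(\gamma^2/2-1)+o(1)}$ for $\gamma>2$.

These formulas are transferred in [1] to community detection on hypergraphs, using groups of solutions that are disjoint outside a common core. Such a group contains only a tiny part of the solutions at a given distance. This suggests a question: *do the P-REM formulas remain lower bounds on the error if one simply counts all nearby solutions and ignores their dependence?*

For one fixed planted solution the answer is no, since strongly correlated competitors act like a single one. However, such competitors are close to each other, and so are hard to tell apart when one of them is planted. We prove that the second effect always compensates the first, and that the P-REM is the point of balance.

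- In Section II we prove that the P-REM is asymptotically the easiest model with $M$ solutions within a given distance.
- In Section III we show that the terms of the union bound that are well above the square of the error probability involve no asymptotic overcounting. This gives the exact asymptotics of the error for every homogeneous model in an optimal SNR range.
- In Section IV we solve the extremal problem when the number of solutions is prescribed at several distances.

### B. Related work

The REM and its hierarchical generalization (GREM) are due to Derrida [2]. The P-REM is equivalent to orthogonal signalling, whose error exponent is classical [3]. Recovery thresholds for one community are studied in [4] for graphs and in [5] for hypergraphs. Almost exact recovery of general uniformly sparse structures is treated in [6].

If the $M$ competitors lie at the minimum distance of the model, comparison with the P-REM follows from Slepian's inequality [7]. That argument fails once competitors can be closer to each other than to the planted solution, which is the usual situation.

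The closest earlier work bounds the decoding error from below through the distance distribution [8]–[12], largely by controlling overlaps of error events. The plain second moment method is lossy even for the P-REM, where it shows that the union bound is exact only for $\gamma>\sqrt6$. For lattices, [13, Lemma 3.4] gives a bound that uses distances only. In our parametrization its error exponent is $2\gamma^2-1$.

The weak simplex conjecture, recently proved by Mulgund [14], identifies the best signal set on a given sphere. Our constraint is different, because the centre of the sphere is itself a signal that must be decoded.

Our main tool is Ehrhard's inequality [15]. Its use for lower deviations of convex functions of a Gaussian vector is due to Paouris and Valettas [16]. Lemma 1 below is a quantile version of the tangent line to Chen's convex function $\theta^{-1}\log\mathbb E e^{\theta F}$ [17].

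## II. Planted Models and the P-REM

Throughout, $\Phi$ is the standard Gaussian cdf, $Q=1-\Phi$, and $Z$ is a standard Gaussian vector.

**Definition 1.** A *planted model* is given by $\mu,\sigma>0$ and a family of equally sized subsets, called solutions, of a finite edge set. A solution $S$ is drawn uniformly. Given $S$, the edge weights are independent, with law $\mathcal N(\mu,\sigma^2)$ on $S$ and $\mathcal N(0,\sigma^2)$ elsewhere. The distance between $S$ and $S'$ is $|S\setminus S'|$. The model is *homogeneous* if the edge permutations preserving the family act transitively on it.

Map each solution to the point $(\mu/\sigma)\mathbf 1_S$. The maximum likelihood (ML) estimator becomes the nearest point rule, and distance $\ell$ becomes Euclidean distance $\sqrt{2\ell}\,\mu/\sigma$. We therefore work with point sets, which also covers channel codes.

**Definition 2.** A *constellation* is a finite set $X\subset\mathbb R^n$ with at least two points. Let $p_x$ be the probability that $x$ is the point of $X$ nearest to $x+Z$, and put
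$$p=\min_{x\in X}p_x,\qquad P=1-p .$$
We call $X$ an *$(M,\lambda)$-constellation* if some point has at least $M\ge1$ other points within distance $d=\sqrt2\,\lambda$. We write $b=\sqrt{2\log M}$ and $\gamma=\lambda/b$.

In general $P$ is the worst-case error of the ML estimator. For a homogeneous model it is the smallest error probability of any estimator. A model with $M$ solutions within distance $\ell$ of another one has $\lambda=\sqrt\ell\,\mu/\sigma$. The P-REM is the case of $M+1$ singletons, and $\gamma$ is then the SNR of [1]. Its error exponent is
$$
\mathcal E(M,\lambda)=\max_{0\le\rho\le1}\Big[\frac{\rho\lambda^2}{2(1+\rho)}-\rho\log M\Big]
=\begin{cases}0&\lambda\le b\\ (\lambda-b)^2/2& b\le\lambda\le2b\\ \lambda^2/4-b^2/2&\lambda\ge2b.\end{cases}
$$

**Theorem 1.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that every $(M,\lambda)$-constellation, in any dimension, satisfies
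$$P\ \ge\ C_\varepsilon^{-1}\,e^{-(1+\varepsilon)\mathcal E(M,\lambda)} .$$

*Proof (Main Idea).* Suppose first that the directions from the planted point to its competitors all have correlation $1-c^2$, and write $p=\Phi(a)$. Telling the competitors apart requires $a+b\lesssim cd$. Telling the planted point from them requires $\sqrt{1-c^2}\,a+cb\lesssim d/2$. Near the threshold these constraints pull $c$ in opposite directions, and they balance at the P-REM value $c^2=1/2$.

For arbitrary competitors, Ehrhard's inequality shows that their maximum is distributed as a convex function of one Gaussian variable. A suitable tangent to this function supplies an effective $c$ for which both constraints hold. See Appendix A. ∎

The comparison also holds at and below the threshold.

**Theorem 2.** As $M\to\infty$, every $(M,\lambda)$-constellation satisfies:

1. $p\le\Phi(\lambda-b)+o(1)$, uniformly in $\lambda$;
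2. $p\le M^{-(1-\gamma)^2+o(1)}$ for fixed $\gamma<1$.

*Proof.* See Appendix A. ∎

The P-REM attains both bounds. Indeed, the maximum of $M$ independent standard Gaussians is $b+o(1)$ in probability, and is below $b$ with probability tending to one.

## III. When the Union Bound Is Exact

Let $Q_{xy}=Q(|x-y|/2)$ be the probability that $y$ beats the planted point $x$. The union bound reads
$$P\le U:=\max_x\sum_{y\ne x}Q_{xy}.$$
The next theorem reverses it for the large terms, with no assumption on the geometry.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, in every constellation with $P\le\delta$ and for every point $x$,
$$\sum_{y\ne x:\ Q_{xy}\ge P^{2-\varepsilon}}Q_{xy}\ \le\ (1-p_x)+P^{1+\delta}.$$

*Proof.* See Appendix B. ∎

**Theorem 4.** Fix $\varepsilon\in(0,1)$ and consider constellations whose minimum distance tends to infinity. Suppose that, for every $r$, each point has at most $e^{(1-\varepsilon)r^2/16}$ other points within distance $r$. Then $P=(1+o(1))\,U$.

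*Proof.* Grouping points by squared distance gives, for an absolute constant $C$,
$$\sum_{y:\,|y-x|\ge r}Q_{xy}\le\sum_{j\ge0}e^{(1-\varepsilon)(r^2+j+1)/16-(r^2+j)/8}\le Ce^{-(1+\varepsilon)r^2/16}.$$
In particular $P\le U\to0$. Choose $r$ with $Q(r/2)=P^{2-\varepsilon}$. The terms omitted in Theorem 3 then sum to at most $P^{(1+\varepsilon)(1-\varepsilon/2)+o(1)}=o(P)$. Hence $U\le(1+o(1))P$. ∎

**Comment.** The constants $2$ and $16$ are optimal. For the P-REM with $1<\gamma<2$ we have $U/P=M^{(2-\gamma)^2/2+o(1)}\to\infty$. Here $M=e^{d^2/(4\gamma^2)}$ and $Q_{xy}=P^{\gamma^2/(2(\gamma-1)^2)+o(1)}$, and we may let $\gamma\uparrow2$.

Theorem 3 also sharpens Theorem 1 for fixed $\gamma>2$. If $P\le MQ(d/2)$, then $Q(d/2)\ge P^{2-\varepsilon}$ for small $\varepsilon$ and large $M$, so all $M$ competitors enter the sum. Thus $P\ge(1-o(1))MQ(d/2)$ in every case. Table I collects the comparisons.

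**Table I. Bounds for every $(M,\lambda)$-constellation as $M\to\infty$. The P-REM attains each one.**

| Regime | Bound |
|---|---|
| $\gamma<1$ | $p\le M^{-(1-\gamma)^2+o(1)}$ |
| $\lambda=\sqrt{2\log M}+t$ | $p\le\Phi(t)+o(1)$ |
| $1<\gamma\le2$ | $P\ge M^{-(\gamma-1)^2-o(1)}$ |
| $\gamma>2$ | $P\ge(1-o(1))\,M\,Q(\lambda/\sqrt2)$ |

As an illustration, take the 2-hWSBM of [1]. Its solutions are the complete $h$-uniform hypergraphs on $k$ of $N$ nodes, and $\mu^2/\sigma^2=2\hat\gamma^2\log N$, where $\hat\gamma$ is the SNR used there. Solutions sharing $m$ nodes are at distance $\ell_m=\binom kh-\binom mh$.

**Corollary 1.** Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $1\le h\le k\le N^\alpha$. If $\hat\gamma\ge(2+\varepsilon)\sqrt{(1+\alpha)h/\binom{k-1}{h-1}}$, then
$$P=(1+o(1))\sum_{m=0}^{k-1}\binom km\binom{N-k}{k-m}\,Q\big(\hat\gamma\sqrt{\ell_m\log N}\big).$$

*Proof.* As observed in [1], $k-m\le\ell_m h/\binom{k-1}{h-1}$. At most $(kN)^j$ solutions are reachable by $j$ or fewer node swaps. Distance $\ell$ corresponds to $r^2=4\hat\gamma^2\ell\log N$, so a ball of radius $r$ contains at most $e^{r^2/(4(2+\varepsilon)^2)}$ solutions. The minimum distance satisfies $r^2\ge16\log N$, and Theorem 4 applies. ∎

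## IV. Prescribed Distance Profiles

Fix $\mu,\sigma$ and integers $0<\ell_1<\dots<\ell_J$ and $1\le M_1\le\dots\le M_J$. Let $P_*$ be the infimum of $P$ over all planted models in which each solution has at least $M_j$ others within distance $\ell_j$, for every $j$.

**Definition 3.** Let $n_0=1$ and $\ell_0=0$, and let $n_j$ be the least power of two exceeding $M_j$. Take a rooted tree of height $J$ in which a node at height $j$ has $n_j/n_{j-1}$ children, each attached by its own bundle of $\ell_j-\ell_{j-1}$ edges. The *planted GREM* has one solution for each leaf, namely the union of the bundles on its path to the root.

This model is homogeneous, and each solution has $n_j-1\ge M_j$ others within distance $\ell_j$.

**Theorem 5.** Put $\lambda_j=\sqrt{\ell_j}\,\mu/\sigma$ and $\mathcal E_*=\min_j\mathcal E(M_j,\lambda_j)$. For every $\varepsilon>0$,
$$C_\varepsilon^{-1}e^{-(1+\varepsilon)\mathcal E_*}\ \le\ P_*\ \le\ P_{\rm GREM}\ \le\ 2J\,e^{-\mathcal E_*}.$$
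In particular, the planted GREM has the optimal error exponent whenever $\mathcal E_*\to\infty$ and $\log J=o(\mathcal E_*)$.

*Proof.* The lower bound is Theorem 1. For the upper bound, consider the at most $2M_j$ solutions that leave the planted path at height $j$. After removing the common edges and normalizing, the planted weight is $W\sim\mathcal N(\lambda_j,1)$. Each competitor has a standard Gaussian weight independent of $W$.

We use Gallager's argument [3]. For $\rho\in[0,1]$ and $t=\lambda_j/(1+\rho)$, some competitor wins with probability at most
$$\mathbb E\,(2M_jQ(W))^\rho\le2M_j^\rho\,\mathbb E\,e^{\rho(t^2/2-tW)}=2M_j^\rho e^{-\rho\lambda_j^2/(2(1+\rho))}.$$
Optimize over $\rho$ and sum over $j$. ∎

## V. Conclusion and Future Work

Counting the solutions near the planted one is enough to apply the P-REM formulas as converse bounds. No correlation structure gives a better exponent than the hierarchical one, and at high SNR the distances determine the error probability up to a factor $1+o(1)$.

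Our comparison is asymptotic. We have not shown that the P-REM has the optimal prefactor for $1<\gamma\le2$, nor that it minimizes $P$ for every finite $M$ and $\lambda$. It is also open which non-Gaussian weights admit such a comparison.

## Appendix A. Proofs for Section II

Write $G(K)=\Phi^{-1}(\mathbb P[Z\in K])$. Ehrhard's inequality [15] states that for nonempty closed convex sets $K,L$ and $t\in(0,1)$,
$$G(tK+(1-t)L)\ge tG(K)+(1-t)G(L),$$
whenever the right side is defined. We also use $G(K-v)\ge G(K)-|v|$, which follows from the Neyman–Pearson lemma.

Let $0\in X$ and $p\ge\Phi(a)$. Comparing two points shows that all distances in $X$ are at least $2a$.

A *shell of radius $D$* is a nonempty set $A\subset X\setminus\{0\}$ with $D^2-1\le|x|^2\le D^2$ for all $x\in A$. For $x\in B\subset A$ define
$$f_x(z)=\frac{\langle z,x\rangle}{D}+\frac{D^2-|x|^2}{2D},\qquad F_B=\max_{x\in B}f_x,\qquad K_x^B=\{f_x=F_B\}.$$
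Thus $K_x^B$ is the Voronoi cell of $x$ within $B$, and it grows when $B$ shrinks. Put
$$p_x^B(\theta)=\mathbb P[Z+\theta x/D\in K_x^B],\qquad \bar p_B(\theta)=\frac1{|B|}\sum_{x\in B}p_x^B(\theta).$$
The ML success probabilities at $0$ and at $x$ give
$$\mathbb P[F_B(Z)\le D/2]\ge\Phi(a),\qquad p_x^B(D)\ge\Phi(a).\tag{1}$$

A change of measure on each cell yields
$$\mathbb E e^{\theta F_B(Z)}=e^{\theta^2/2}\sum_{x\in B}e^{w_x}p_x^B(\theta),\qquad w_x=\frac{D^2-|x|^2}{2}\cdot\frac\theta D\Big(1-\frac\theta D\Big).\tag{2}$$
Here $w_x\le1/8$ for all $\theta\ge0$, and $w_x\ge0$ for $\theta\in[0,D]$. Since $F_A\ge F_B$, it follows that
$$|A|\,\bar p_A(\theta)\ge e^{-1/8}|B|\,\bar p_B(\theta)\qquad(0\le\theta\le D).\tag{3}$$

**Lemma 1.** Let $\emptyset\ne B\subset A$, $\theta_0\in(0,D]$ and $\beta=\sqrt{1+2\log|B|}$. There are $c,s,\Delta\ge0$ with $c^2+s^2=1$ such that, with $q(\theta)=\frac12(\beta-c\theta)^2+\theta\Delta$,

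- (a) $sa+c\beta\le D/2+\Delta$;
- (b) $\log\bar p_B(\theta)\ge-q(\theta)$ for all $\theta\in[0,D]$;
- (c) $\log\bar p_B(\theta_0)\le-q(\theta_0)+1+\log(1+D)$.

*Proof.* The function $F_B$ is convex, so $v\mapsto G(\{F_B\le v\})$ is concave by Ehrhard's inequality. The variable $F_B(Z)$ has no atoms and is unbounded above. Hence this function has a convex increasing inverse $\psi$ defined on $\mathbb R$, and $F_B(Z)$ has the law of $\psi(\xi)$ for a standard Gaussian $\xi$.

If $m+s\xi$ is any supporting line of $\psi$, then $s\ge0$, and (2) gives
$$m\theta+\frac{s^2\theta^2}2\le\log\mathbb Ee^{\theta F_B(Z)}\le\frac{\theta^2}2+\frac{\beta^2}2\qquad(\theta\ge0).\tag{4}$$
Therefore $s\le1$, so $\psi$ is 1-Lipschitz. With $c=\sqrt{1-s^2}$, optimizing over $\theta$ shows that $\Delta:=c\beta-m\ge0$. Note that
$$m\theta-c^2\theta^2/2=\beta^2/2-q(\theta).$$
The first inequality of (4), together with (2), now gives (b). By (1) we have $m+sa\le\psi(a)\le D/2$, which is (a).

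To obtain (c), take the supporting line at a maximizer of $\varphi(\xi)=\theta_0\psi(\xi)-\xi^2/2$. The parabola $\theta_0(m+s\xi)-\xi^2/2$ lies below $\varphi$ and touches it there. Hence $\max\varphi=m\theta_0+s^2\theta_0^2/2$.

Since $\psi$ is increasing and 1-Lipschitz, we have $\varphi(\xi)\le\varphi(0)-\xi^2/2$ for $\xi\le0$, and $\varphi(\xi)\le\varphi(\theta_0)-(\xi-\theta_0)^2/2$ for $\xi\ge\theta_0$. Integrating gives $\mathbb Ee^{\theta_0F_B(Z)}\le(1+\theta_0)e^{\max\varphi}$, and (c) follows from (2). ∎

**Lemma 2.** Consider a sequence of shells with $b=\sqrt{2\log|A|}\to\infty$ and $D=O(b)$. Put $T=b^{1/10}$ and $\eta=T^{-1/2}$, and assume $a\ge-T$. There are $c,s\ge0$ with $c^2+s^2=1$, a value $\theta_0\in[0,D]$, and an error term
$$\omega=O\big(\eta+\eta(D-\theta_0)/T\big)=o(b)$$
such that
$$a+b\le cD+\omega,\tag{5}$$
$$sa+cb\le D/2+\omega,\tag{6}$$
$$|b-c\theta_0|\le T+\omega.\tag{7}$$
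Moreover, uniformly in $\theta\in[\theta_0,D]$,
$$\bar p_A(\theta)\ge e^{-o(b^2)},\qquad\text{and}\qquad b-o(b)\le\theta_0\le\frac{bD}{a+b}+o(b).\tag{8}$$

*Proof.* **Choice of a subset.** Call $(B,\theta)$ feasible if $\emptyset\ne B\subset A$, $\theta\in[0,D]$ and $\bar p_B(\theta)\ge\Phi(-T)$. By (1), $(A,D)$ is feasible. Put $\kappa=3T^2/\eta=3b^{1/4}$. By compactness, some feasible pair $(B,\theta_0)$ maximizes $\log|B|-\kappa\theta$.

Write $u=D-\theta_0$. Then $\log|B|\ge\log|A|-\kappa u$, so
$$|\beta-b|\le(1+2\kappa u)/b=O(\eta+\eta u/T).\tag{9}$$
We have $\theta_0>0$, because $\bar p_B(0)=1/|B|<\Phi(-T)$. Maximality and continuity then force $\bar p_B(\theta_0)=\Phi(-T)$.

Apply Lemma 1 to $(B,\theta_0)$. Part (c) gives $q(\theta_0)\le T^2/2+O(\log b)$. Thus $\tau=\beta-c\theta_0$ satisfies
$$|\tau|\le T+O(\log b/T)\le T+\eta .$$
It follows that $\theta_0\ge c\theta_0=b-o(b)$ and $\Delta=O(T^2/b)=o(\eta)$. Together with (a) and (9), this proves (6) and (7).

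**One point with a slow transition.** Let $\theta_1=\theta_0-T/c$, which is nonnegative for large $b$. Then
$$q(\theta_1)\le q(\theta_0)+\tau T+T^2/2\le2T^2+O(\log b),$$
so (b) gives $\bar p_B(\theta_1)\ge e^{-2T^2-O(\log b)}$.

For $x\in B$, the function $a_x(\theta)=G(K_x^B-\theta x/D)$ is concave and 1-Lipschitz. Let
$$B'=\{x\in B:\ a_x(\theta_0)\ge-T+\eta\}.$$
If $B'$ is nonempty, then $(B',\theta_0-\eta)$ is feasible, since the cells only grow. Maximality therefore gives $|B'|\le e^{-3T^2}|B|$. Hence some $x\in B\setminus B'$ has
$$p_x^B(\theta_1)\ge\bar p_B(\theta_1)-e^{-3T^2}\ge\Phi(-2T-\eta),$$
where we used $\log b=o(\eta T)$.

For this $x$ we have $a_x(\theta_1)\ge-2T-\eta$ and $a_x(\theta_0)<-T+\eta$. Concavity and (1) give
$$a\le a_x(D)\le-T+\eta+cu\,(1+2\eta/T).$$
Since $cu=cD-\beta+\tau\le cD-\beta+T+\eta$, this and (9) prove (5). The upper bound on $\theta_0$ in (8) follows from (5) and (7).

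**Intermediate values.** For $x\in B$ and $\theta\in[\theta_0,D]$, concavity gives
$$p_x^B(\theta)\ge\min\{p_x^B(\theta_0),p_x^B(D)\}\ge\Phi(-T)\,p_x^B(\theta_0).$$
Thus $\bar p_B(\theta)\ge\Phi(-T)^2$. By (3), $\bar p_A(\theta)\ge e^{-1/8-\kappa D}\Phi(-T)^2=e^{-o(b^2)}$. ∎

Consider now $(M,\lambda)$-constellations with $M\to\infty$ and $d=O(b)$. Move the distinguished point to the origin and split $M$ of its neighbours into at most $\lceil d^2\rceil$ shells of radius at most $d$. The largest shell $A$ has $\sqrt{2\log|A|}=b-o(1)$. We apply the lemmas to this shell and absorb the $o(1)$ in the error terms.

**Lemma 3.** If $M\to\infty$ and $t=\lambda-b$ is bounded below and is $o(b)$, then $\Phi^{-1}(p)\le t+o(1+|t|)$.

*Proof.* Otherwise, along a subsequence, $p\ge\Phi(a)$ with $a=t+\varepsilon(1+|t|)$ for a fixed $\varepsilon>0$. Lemma 2 applies. Since $D\le d=\sqrt2(b+t)$, inequalities (5) and (6) give
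$$\frac{a+b-\omega}{d}\le c\le\frac{d/2+|a|+\omega}{b}.$$
Hence $c,s\to1/\sqrt2$. By (7) and the upper bound on $c$,
$$c(D-\theta_0)\le cd-b+T+\omega=O(T+|t|+\omega).$$
The form of $\omega$ now implies $D-\theta_0=O(T+|t|)$, and therefore $\omega=o(1+|t|)$.

The lower bound on $c$ gives $cb\ge(b+a-t)/\sqrt2-o(1+|t|)$. Substituting in (6) yields
$$b+2a-t\le b+t+o(1+|t|),$$
which contradicts the choice of $a$. ∎

*Proof of Theorem 1.* Suppose the theorem fails. Write $p=\Phi(a)$ and $a_*=\sqrt{2\mathcal E(M,\lambda)}$. There is then a sequence with $a\to\infty$ and $a\ge(1+\varepsilon')a_*$ for a fixed $\varepsilon'>0$. Increasing $\lambda$ to $b$ if necessary does not change $a_*$, so we may assume $\gamma\to\gamma_0\in[1,\infty]$.

If $\gamma_0=\infty$, then $a_*=(1+o(1))d/2$, contradicting $a\le d/2$. Otherwise $2a\le d=O(b)$, so $b\to\infty$. If $\gamma_0=1$, then $a_*=\lambda-b$, and Lemma 3 gives a contradiction.

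Let $1<\gamma_0<\infty$ and $g=\min\{\gamma_0,2\}$. Then $a_*\ge(g-1)b-o(b)$, so $(a+b)/b$ exceeds $g$ by a fixed margin. By (8), the value $\theta=D/g$ lies in $[\theta_0,D]$, and $\theta/b$ exceeds $1$ by a fixed margin.

Apply Lemma 1 to $(A,\theta)$. By (8) and (c) we have $q(\theta)=o(b^2)$, so the new parameters satisfy $c=b/\theta+o(1)$ and $\Delta=o(b)$. With $R=\sqrt{\theta^2-b^2}$, part (a) becomes
$$a\le\frac{g\theta^2/2-b^2}{R}+o(b)=\frac g2R-\Big(1-\frac g2\Big)\frac{b^2}R+o(b).$$
The main term increases with $R$, so we may replace $\theta$ by $d/g$. The result is $(\gamma_0-1)b+o(b)$ if $\gamma_0\le2$, and $b\sqrt{\gamma_0^2/2-1}+o(b)$ if $\gamma_0\ge2$. In both cases $a\le(1+o(1))a_*$, a contradiction. ∎

*Proof of Theorem 2.* For part 1, pass to a subsequence on which $\lambda-b$ converges in $[-\infty,\infty]$. The limit $+\infty$ is trivial, and a finite limit is covered by Lemma 3. If the limit is $-\infty$, increase $\lambda$ to $b+t$ for an arbitrary fixed $t$ and apply Lemma 3.

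For part 2, suppose that $p\ge\Phi(a)$ along a subsequence, where $a=-\nu b$ and $0<\nu<1-\gamma$ is fixed. Lemma 1 applied to $(A,D)$, together with (1), gives $q(D)\le a^2/2+O(\log b)$. Since $\Delta\ge0$, we get $cD\ge(1-\nu)b-o(b)$.

Part (a) gives $\Delta\ge c\beta-s|a|-D/2$, and hence
$$q(D)\ge\beta^2/2-s^2D^2/2-s|a|D .$$
Thus $\beta^2\le(sD+|a|)^2+O(\log b)$, so also $sD\ge(1-\nu)b-o(b)$. This is impossible, because $\min\{c,s\}\,D\le d/\sqrt2=\gamma b$. ∎

## Appendix B. Proof for Section III

*Proof of Theorem 3.* Suppose the theorem fails for some $\varepsilon$. Take $x=0$, and let $Y=\{y\ne0:Q_{0y}\ge P^{2-\varepsilon}\}$ and $p=\Phi(a)$. Along a sequence we then have $a\to\infty$ and
$$\sum_{y\in Y}Q_{0y}-(1-p_0)\ge e^{-a^2/2-o(a^2)}.\tag{10}$$

**Geometry.** Every $y\in Y$ has $|y|^2\le(8-3\varepsilon)a^2$, and all distances are at least $2a$. For distinct $y,y'\in Y$ it follows that
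$$\langle y,y'\rangle=|y|^2-\tfrac12\big(|y|^2+|y-y'|^2-|y'|^2\big)\le|y|^2-\varepsilon a^2.\tag{11}$$

Split $Y$ into $O(a^2)$ shells whose radii satisfy $4a^2\le D^2\le(8-3\varepsilon)a^2$. For each shell $A$, Theorem 1 gives $\mathcal E(|A|,D/\sqrt2)\ge a^2/2-o(a^2)$. On its first two branches $\mathcal E$ is at most $D^2/16$, which is too small. So the third branch applies, and uniformly over the shells
$$\log|A|\le D^2/8-a^2/2+o(a^2).\tag{12}$$

**Locating the overlap.** Let $H_y=\{z:\langle z,y\rangle\ge|y|^2/2\}$. The left side of (10) is at most
$$\sum_{y\in Y}\mathbb P\Big[Z\in H_y\cap\bigcup_{y'\in Y\setminus\{y\}}H_{y'}\Big].$$
For any measurable $L$, a change of measure gives $\mathbb P[Z\in H_y\cap L]\le e^{-|y|^2/8}\,\mathbb P[Z+y/2\in L]$. By pigeonhole there are shells $A^\circ,A'$, possibly equal, of radii $D,D'$, such that
$$\sum_{y\in A^\circ}\pi_y\ge e^{D^2/8-a^2/2-o(a^2)},\qquad \pi_y=\mathbb P\Big[Z+\frac y2\in\bigcup_{y'\in A'\setminus\{y\}}H_{y'}\Big].$$
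By (12), the average of $\pi_y$ over $A^\circ$ is $e^{-o(a^2)}$. Let $A$ consist of the points whose $\pi_y$ is at least half this average. Then
$$\log|A|=D^2/8-a^2/2+o(a^2),\qquad \min_{y\in A}\pi_y\ge e^{-o(a^2)}.\tag{13}$$

**Decoding below half scale.** Put $\tau=\varepsilon/32$ and $t=1/2-\tau$. We claim that, along a subsequence,
$$\bar p_A(tD)\ge e^{-o(a^2)}.\tag{14}$$
Let $b=\sqrt{2\log|A|}$. If $b=o(a)$, use (3) with a singleton $B$. Otherwise we may assume $D=O(b)$. By (13), $b^2\le(1-\varepsilon/2)a^2$, and so $b/(a+b)\le1/2-\varepsilon/16$. The claim then follows from (8).

**The contradiction.** For $y\in A$, the function
$$g_y(z)=\max_{y'\in A'\setminus\{y\}}\langle z,y'\rangle/D'$$
is 1-Lipschitz. By Gaussian concentration, $g_y(Z+y/2)$ deviates from its mean by $r$ in a given direction with probability at most $e^{-r^2/2}$. The bound on $\pi_y$ in (13) therefore implies $\mathbb Eg_y(Z+y/2)\ge D'/2-o(a)$.

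Put $\zeta=\varepsilon^2/1000$ and
$$v=\frac{D'}2-\frac{\tau(D^2-\varepsilon a^2)}{D'}-2\zeta a>0 .$$
By (11) and concentration, outside an event of probability at most $2e^{-\zeta^2a^2/2}$ we have both $g_y(Z+ty)\ge v$ and $\langle Z,y\rangle\le\zeta aD$.

Let $L=\{z:\max_{y'\in A'}\langle z,y'\rangle/D'\ge v\}$. Partition $L$ by the cells $K_y^A$ and shift the Gaussian measure by $ty$ on each part. This gives
$$\mathbb P[Z\in L]\ge e^{-t^2D^2/2-\zeta aD}\,|A|\,\big(\bar p_A(tD)-2e^{-\zeta^2a^2/2}\big).$$
By (13) and (14),
$$\log\mathbb P[Z\in L]\ge-\frac{a^2}2+\frac{\tau D^2}2-\frac{\tau^2D^2}2-\zeta aD-o(a^2).$$
On the other hand, the union bound and (12) for $A'$ give
$$\log\mathbb P[Z\in L]\le\log|A'|-\frac{v^2}2\le-\frac{a^2}2+\frac{\tau(D^2-\varepsilon a^2)}2+\zeta aD'+o(a^2).$$
Since $D,D'\le\sqrt8\,a$, the two estimates imply $\tau\varepsilon/2\le4\tau^2+6\zeta$. This is false for our choice of $\tau$ and $\zeta$. ∎
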